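# A Short Proof of Optimal Shrinkage for Two-Way Effects under Limited Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Ho, and Schorfheide (2025) show that their empirical Bayes estimator of two-way effects, tuned by an unbiased risk estimate, attains the oracle loss on weakly connected bipartite graphs. We give a short, self-contained proof of this theorem for the entire hyperparameter space and for general weighting matrices. The proof approximates the fitted values of all estimators in the class by those of finitely many, whose number does not depend on the size or the connectivity of the graph. It also yields convergence of the expected regret. A brief extension lets the smallest non-zero Laplacian eigenvalue vanish at any rate slower than the inverse of the sample size.

JEL CLASSIFICATION: C11, C13, C23, C55

KEY WORDS: Bipartite Graphs, Empirical Bayes Methods, Finite Approximation, Limited Mobility, Oracle Loss, Unbiased Risk Estimation.

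## 1 Introduction

Matched data on workers and firms, or on students and teachers, are commonly analyzed with the two-way model of Abowd, Kramarz, and Margolis (1999). When few units move, the Laplacian of the match graph has small eigenvalues and least squares (LS) is imprecise (Jochmans and Weidner, 2019). Cheng, Ho, and Schorfheide (2025), henceforth CHS, shrink the LS estimate with a prior that allows for assortative matching, and they select its four hyperparameters with an unbiased risk estimate (URE). Their main result, Theorem 4.2, says that this selection is asymptotically as good as that of an oracle who knows the true effects.

The difficult step is to show that the URE approximates the loss uniformly over prior precisions in $(0,\infty)^2$. CHS do this by bounding the derivatives of $L^{1/2}[L+\Lambda^*]^{-1}L^{1/2+\epsilon}$ after an $\epsilon$-dependent change of variables, where $L$ is the Laplacian and $\Lambda^*$ is the prior precision. That bound, their Lemma A.6, is proved in a supplement with the help of eight further lemmas.

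Our first contribution is a proof that needs no derivatives, no fractional powers of $L$, and no block inverses of $L+\Lambda^*$. We write the loss in terms of fitted values, so that weak connectivity enters through a single matrix that is free of hyperparameters. Two observations then control the fitted values. If both precisions are small, one matrix inequality shows that all fits are close to the LS fit. Otherwise, a diagonal rescaling turns $L+\Lambda^*$ into a well-conditioned matrix polynomial in three bounded variables. A grid of fixed size therefore suffices. The argument covers the theorem of CHS and its extension to general weighting matrices in their appendix.

Second, the same argument improves the connectivity condition. With $n$ units, CHS require the smallest non-zero eigenvalue to be of larger order than $n^{-1/2}$. Their footnote 2 observes that the threshold becomes $n^{-1}$ if the variance components are restricted to a bounded set. We obtain $n^{-1}$ without that restriction and show that it is the exact threshold for uniform convergence in mean. This extension is not used in the main proof.

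Tuning by unbiased risk estimation is studied by Stein (1981), Li (1986), Xie, Kou, and Brown (2012), Kwon (2025), and, for spatial shrinkage with Gaussian noise, Barnhard (2026). He and Robin (2026) analyze ridge estimation in the two-way model. We know of no proof of the CHS theorem other than the original. The closest earlier work is Brown, Mukherjee, and Weinstein (2018), who treat two-way cell means under Gaussian errors and a stronger design condition. They also write the loss as a quadratic form in fitted values, and they combine pointwise bounds with a discretization.

Several other ingredients are borrowed, although we prove each one. From CHS we keep the route from pointwise to uniform convergence, the pointwise variance calculation, and the partitioned regression for the subvector. We also use their insight that one positive precision suffices to regularize $L$. Passing to uniform convergence through a finite cover is classical; see Andrews (1992). The ordering of ridge smoothers is central to Li (1986) and Kneip (1994). Our rescaling is akin to the one used for mixed models by Bates, Mächler, Bolker, and Walker (2015). The device for counting small eigenvalues of an integer matrix is due to Lück (1994).

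Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Two-Way Model and Least Squares

Let $y_{it}=\alpha_i+\beta_{j(i,t)}+u_{it}$ for $i\le r$ and $t\le T$, where $j(i,t)\in\{1,\dots,c\}$ is the partner of unit $i$ in period $t$. As in Theorem 4.2 of CHS, any regressors have known coefficients and have been subtracted. With $n:=r+c$, the stacked model is

$$
Y=B\theta+U,\qquad B=[B_1,B_2]\in\mathbb R^{rT\times n},\qquad \theta=(\alpha',\beta')',\qquad 1_c'\beta=0. \tag{2.1}
$$

Row $(i,t)$ of $B_1$ is the indicator of $i$, and that of $B_2$ is the indicator of $j(i,t)$. The errors are i.i.d. with mean zero and known variance $\sigma^2$. Both $B$ and $\theta$ are non-random, and the bipartite graph of matches is connected.

For a non-random positive semi-definite $W$, write $\|x\|_W^2:=x'Wx$. The loss is $l_w(\hat\theta,\theta):=\|\hat\theta-\theta\|_W^2$. The two leading choices are

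$$
W_{a+b}:=n^{-1}I_n \qquad\text{and}\qquad W_b:=c^{-1}\operatorname{diag}(0_{r\times r},I_c).
$$

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the Moore–Penrose inverse. The symbol $\preceq$ is the positive semi-definite order, and $\rho_\ell(\cdot)$ is the $\ell$th smallest eigenvalue.

Define $L:=B'B$, its diagonal part $D$, and $\mathcal A:=D^{-1/2}(L-D)D^{-1/2}$. For $x=(x_a',x_b')'$ partitioned like $\theta$,

$$
\|Bx\|^2=\sum_{i,t}\big(x_{a,i}+x_{b,j(i,t)}\big)^2\le 2x'Dx. \tag{2.2}
$$

Hence $0\preceq L\preceq 2D$ and $\|\mathcal A\|\le1$. Because the graph is connected, $D\succeq I$ and the null space of $B$ is spanned by $z:=(1_r',-1_c')'$.

The normalization in (2.1) is imposed by the idempotent map $\mathcal Rx:=x+(1_c'x_b/c)\,z$. Set $L^-:=\mathcal RL^\dagger\mathcal R'$ and $B^-:=L^-B'$. The LS estimator is $\hat\theta^{\rm ls}:=B^-Y$. Since $B\mathcal R=B$ and $\mathcal Rz=0$,

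$$
B^-=\mathcal RB^\dagger,\qquad B^-B=\mathcal R,\qquad BB^-=\Pi,\qquad B^-(B^-)'=L^-, \tag{2.3}
$$

where $\Pi$ is the orthogonal projection onto the column space of $B$. In particular, $e:=\hat\theta^{\rm ls}-\theta=B^-U$ has mean zero and variance $\sigma^2L^-$.

## 3 Shrinkage with Unbiased Risk Estimate

Fix $\bar\mu<\infty$ and $0<\bar\phi<1$. The hyperparameter is

$$
\lambda=(\mu,\lambda_a,\lambda_b,\phi)\in\mathcal J:=[-\bar\mu,\bar\mu]\times(0,\infty)^2\times[-\bar\phi,\bar\phi].
$$

The prior of CHS has mean $v:=(\mu1_r',0_c')'$ and precision $\Lambda^*/\sigma^2$, where

$$
\Lambda:=\operatorname{diag}(\lambda_aI_r,\lambda_bI_c),\qquad \Lambda^*:=\Lambda^{1/2}(I-\phi\mathcal A)\Lambda^{1/2}.
$$

The bound $\|\mathcal A\|\le 1$ gives

$$
(1-\bar\phi)\Lambda\preceq\Lambda^*\preceq2\Lambda. \tag{3.1}
$$

Let $S:=\mathcal R[L+\Lambda^*]^{-1}\Lambda^*$ and $S_1:=\mathcal R-S$. The shrinkage estimator and its risk estimate are

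$$
\hat\theta(\lambda):=S_1\hat\theta^{\rm ls}+Sv, \tag{3.2}
$$

$$
\mathrm{URE}(\lambda):=\|S(\hat\theta^{\rm ls}-v)\|_W^2-\sigma^2\operatorname{tr}[S'WSL^-]+\sigma^2\operatorname{tr}[S_1'WS_1L^-]. \tag{3.3}
$$

Minimizers need not exist, because $\mathcal J$ is not compact. We therefore let $\lambda^{\rm ure}$ be any measurable choice in $\mathcal J$ with $\mathrm{URE}(\lambda^{\rm ure})\le\inf_{\mathcal J}\mathrm{URE}+\tau_n$, for non-random $\tau_n\to0$. The oracle loss is $l^{\rm ol}:=\inf_{\lambda\in\mathcal J}l_w(\hat\theta(\lambda),\theta)$. Exact minimizers, as in CHS, are a special case.

## 4 Asymptotic Optimality

Limits are taken as $r,c\to\infty$. The letter $M$ denotes finite constants that may change from line to line. They depend only on $\bar\mu$, $\bar\phi$, and the constants in the assumptions.

### 4.1 Convergence of the Risk Estimate

**Assumption 4.1 (Moments).** $\|\theta\|^2\le Mn$ and $\mathbb E[u_{it}^4]\le M$.

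**Assumption 4.2 (Size and Degree).** $1/M\le r/c\le M$, and $L_{ii}\le M$ for all $i\le n$.

These are Assumptions 4.1 and 4.2 of CHS. To state the connectivity condition, let $B_{2,\perp}:=[I-B_1(B_1'B_1)^{-1}B_1']B_2$. Put $L_W:=L$ if $W=W_{a+b}$, and $L_W:=B_{2,\perp}'B_{2,\perp}$ if $W=W_b$.

**Assumption 4.3 (Connectivity: Leading Cases).** $W$ is $W_{a+b}$ or $W_b$, and

(i) $n^{1/2}\rho_2(L_W)\to\infty$;

(ii) $\rho_{k+1}(L_W)\ge\epsilon$ for a fixed integer $k$ and a fixed $\epsilon>0$.

For $W_{a+b}$, these are Assumptions 4.3 and 4.5 of CHS. For $W_b$, they are their Assumptions 4.4 and 4.6, since $c$ and $n$ have the same order. In that case CHS also impose their Assumptions 4.5 and 4.7, which we do not use.

**Assumption 4.4 (Connectivity: General Weights).** $n\|W^{1/2}L^-W^{1/2}\|^2\to0$ and $n\|W^{1/2}L^-W^{1/2}\|_F^2=O(1)$.

These are conditions A.1(i) and A.2(i) in the appendix of CHS. Their conditions A.1(ii), A.1(iii), and A.2(ii) are not used either.

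**Theorem 4.1 (Pointwise Convergence).** *Under Assumptions 4.1 and 4.2,*

$$
\sup_{\lambda\in\mathcal J}\mathbb E\Big[\big(l_w(\hat\theta(\lambda),\theta)-\mathrm{URE}(\lambda)\big)^2\Big]\le Mn\|W^{1/2}L^-W^{1/2}\|^2 .
$$

The main task is to move the supremum inside the expectation.

**Lemma 4.1 (Uniform Convergence).** *Under Assumptions 4.1, 4.2, and either 4.3 or 4.4,*

$$
\mathbb E\sup_{\lambda\in\mathcal J}\big|l_w(\hat\theta(\lambda),\theta)-\mathrm{URE}(\lambda)\big|\to0. \tag{4.1}
$$

### 4.2 Optimality of the URE Choice

**Theorem 4.2 (URE Optimality).** *Under Assumptions 4.1, 4.2, and either 4.3 or 4.4,*

$$
\mathbb E\big[l_w(\hat\theta(\lambda^{\rm ure}),\theta)-l^{\rm ol}\big]\to0. \tag{4.2}
$$

*In particular, $\mathbb P\big\{l_w(\hat\theta(\lambda^{\rm ure}),\theta)\ge l^{\rm ol}+\eta\big\}\to0$ for every $\eta>0$.*

The last statement is the conclusion of Theorem 4.2 of CHS.

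### 4.3 Weaker Connectivity

In the leading cases, the rate in Assumption 4.3(i) can be relaxed.

**Theorem 4.3 (Connectivity Threshold).** *Let $W$ be $W_{a+b}$ or $W_b$, and let Assumptions 4.1, 4.2, and 4.3(ii) hold.*

*(i) If $n\rho_2(L_W)\to\infty$, then (4.1) and (4.2) hold.*

*(ii) If the errors are Gaussian with fixed $\sigma^2>0$, then (4.1) implies $n\rho_2(L_W)\to\infty$.*

Part (ii) concerns uniform convergence only. We do not claim that the rate is necessary for (4.2).

## 5 Conclusion

The optimality of URE-tuned two-way shrinkage follows from a variance bound and a finite approximation of the fitted values. The approximation uses bounded degrees but no assumption on the small eigenvalues of the Laplacian. Those eigenvalues matter only through the matrix that converts errors in fitted values into loss. Keeping these two roles apart is what shortens the proof.

## Appendix A: Proofs

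Assumptions 4.1 and 4.2 are in force throughout. Together with (2.2), they give

$$
\|B\|\le M,\qquad \sigma^2\le M,\qquad rT=\operatorname{tr}[B_1'B_1]\le Mn,\qquad \|\theta-v\|^2\le Mn.
$$

Consequently $Z:=Y-Bv=B(\theta-v)+U$ satisfies $\mathbb E\|Z\|^2\le Mn$.

### A.1 Reduction to a General Weighting Matrix

Define $K_W:=(B^-)'WB^-$. By (2.3), it has the same non-zero eigenvalues as $W^{1/2}L^-W^{1/2}$. Assumption 4.4 therefore reads

$$
n\|K_W\|^2\to0,\qquad n\|K_W\|_F^2=O(1). \tag{A.1}
$$

**Lemma A.1 (Leading Cases).** *Let $W$ be $W_{a+b}$ or $W_b$, and list the non-zero eigenvalues of $K_W$ as $\kappa_2\ge\kappa_3\ge\cdots$. Then*

$$
\frac1{n\rho_\ell(L_W)}\le\kappa_\ell\le\frac M{n\rho_\ell(L_W)}.
$$

*In particular, Assumption 4.3 implies (A.1).*

*Proof.* For any matrix $X$, the non-zero eigenvalues of $(X^\dagger)'X^\dagger$ are the reciprocals of those of $X'X$.

Let $W=W_{a+b}$. Any $x=B^\dagger y$ is orthogonal to $z$, so $\|\mathcal Rx\|^2=\|x\|^2+n(1_c'x_b/c)^2$. Hence

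$$
(B^\dagger)'B^\dagger\preceq nK_W\preceq(1+n/c)\,(B^\dagger)'B^\dagger .
$$

Let $W=W_b$. The vector $x=B^-y$ solves $B'Bx=B'y$, and eliminating $x_a$ gives $B_{2,\perp}'B_{2,\perp}x_b=B_{2,\perp}'y$. The null space of $B_{2,\perp}$ consists of the lower blocks of null vectors of $B$, so it is spanned by $1_c$. Since $1_c'x_b=0$, we get $x_b=B_{2,\perp}^\dagger y$. Hence $cK_W=(B_{2,\perp}^\dagger)'B_{2,\perp}^\dagger$.

The eigenvalue bounds follow in both cases from $1\le n/c\le M$. Under Assumption 4.3 they give $n\kappa_2^2\to0$ and $n\sum_\ell\kappa_\ell^2\le kn\kappa_2^2+M/\epsilon^2$. ∎

### A.2 Proof of Pointwise Convergence

Define

$$
\Gamma_\lambda:=\Pi-B[L+\Lambda^*]^{-1}B',\qquad f_\lambda:=\Gamma_\lambda Z.
$$

The matrix $B[L+\Lambda^*]^{-1}B'$ is positive semi-definite, and its range lies in that of $B$. Its non-zero eigenvalues are those of $[L+\Lambda^*]^{-1}L$, which are at most one because $L\preceq L+\Lambda^*$. Thus

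$$
0\preceq\Gamma_\lambda\preceq\Pi\preceq I. \tag{A.2}
$$

For any non-random symmetric $rT\times rT$ matrix $K$, put

$$
\Delta_K(\lambda):=U'K(U-2f_\lambda)-\mathbb E\big[U'K(U-2f_\lambda)\big].
$$

**Lemma A.2 (Loss Minus URE).** *For all $\lambda\in\mathcal J$:*

*(a) $l_w(\hat\theta(\lambda),\theta)-\mathrm{URE}(\lambda)=\Delta_{K_W}(\lambda)$;*

*(b) $\mathbb E[\Delta_K(\lambda)^2]\le Mn\|K\|^2$.*

*Proof of Theorem 4.1.* Take $K=K_W$ in Lemma A.2. ∎

*Proof of Lemma A.2.* (a) Let $d_\lambda:=S(\hat\theta^{\rm ls}-v)$. Since $\mathcal R$ fixes $\hat\theta^{\rm ls}$ and $\theta$,

$$
d_\lambda=Se+S(\theta-v),\qquad \hat\theta(\lambda)-\theta=e-d_\lambda=S_1e-S(\theta-v).
$$

Both the loss and the URE therefore have mean $\|S(\theta-v)\|_W^2+\sigma^2\operatorname{tr}[S_1'WS_1L^-]$. So their difference has mean zero. Up to a non-random term, it equals

$$
\|e-d_\lambda\|_W^2-\|d_\lambda\|_W^2=e'W(e-2d_\lambda).
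$$

Next, $BS=B-B[L+\Lambda^*]^{-1}L=\Gamma_\lambda B$, so $Bd_\lambda=\Gamma_\lambda(\Pi Y-Bv)=f_\lambda$. Thus $f_\lambda$ is the LS fit minus the shrinkage fit. By (2.3),

$$
d_\lambda=\mathcal Rd_\lambda=B^-f_\lambda. \tag{A.3}
$$

Together with $e=B^-U$, this gives $e'W(e-2d_\lambda)=U'K_W(U-2f_\lambda)$.

(b) Write $U'K(U-2f_\lambda)=U'AU-2U'g$, where $A:=K(I-2\Gamma_\lambda)$ and $g:=K\Gamma_\lambda B(\theta-v)$. By (A.2), both $\|A\|_F^2$ and $\|g\|^2$ are at most $Mn\|K\|^2$. The variance of $U'g$ is $\sigma^2\|g\|^2$. With a single index for the errors,

$$
U'AU-\mathbb E[U'AU]=\sum_pA_{pp}(u_p^2-\sigma^2)+\sum_{p<q}(A_{pq}+A_{qp})u_pu_q .
$$

The summands are uncorrelated, so the variance of $U'AU$ is at most $M\|A\|_F^2$. ∎

### A.3 Proof of Uniform Convergence and Optimality

*Proof of Theorem 4.2.* For every $\lambda$ we have $\mathrm{URE}(\lambda^{\rm ure})\le\mathrm{URE}(\lambda)+\tau_n$. Replacing the URE by the loss on both sides and taking the infimum over $\lambda$ gives

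$$
0\le l_w(\hat\theta(\lambda^{\rm ure}),\theta)-l^{\rm ol}\le\tau_n+2\sup_{\lambda\in\mathcal J}\big|l_w(\hat\theta(\lambda),\theta)-\mathrm{URE}(\lambda)\big|.
$$

Thus (4.1) implies (4.2). The probability statement follows from Markov's inequality. ∎

Lemma 4.1 rests on the following approximation. Let $\mathcal J_\mu$ be the slice of $\mathcal J$ with first coordinate $\mu$. On a slice, $Z$ does not depend on $\lambda$.

**Lemma A.3 (Finite Approximation).** *For each $\eta>0$ there is an integer $m(\eta)$, independent of $r$, $c$, and $\mu$, with the following property. There is a non-random map $\pi:\mathcal J_\mu\to\mathcal J_\mu$ with at most $m(\eta)$ values such that*

$$
\mathbb E\sup_{\lambda\in\mathcal J_\mu}\|f_\lambda-f_{\pi(\lambda)}\|^2\le\eta n .
$$

*Proof of Lemma 4.1.* Because $\Delta_K(\lambda)$ is affine in $\mu$, it suffices to treat the two slices $\mu=\pm\bar\mu$. On either slice, let

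$$
\xi:=\|KU\|\sup_{\lambda\in\mathcal J_\mu}\|f_\lambda-f_{\pi(\lambda)}\|.
$$

Then $|\Delta_K(\lambda)-\Delta_K(\pi(\lambda))|\le2\xi+2\mathbb E\xi$. The Cauchy–Schwarz inequality and Lemma A.3 give $\mathbb E\xi\le\sigma\|K\|_F(\eta n)^{1/2}$. Applying Lemma A.2(b) at each value of $\pi$ and summing, we obtain

$$
\mathbb E\sup_{\lambda\in\mathcal J}|\Delta_K(\lambda)|\le M\,m(\eta)\,n^{1/2}\|K\|+M\,\eta^{1/2}\,n^{1/2}\|K\|_F. \tag{A.4}
$$

Take $K=K_W$, which satisfies (A.1) under either Assumption 4.3 or Assumption 4.4. Let $n\to\infty$ and then $\eta\to0$. By Lemma A.2(a), this proves (4.1). ∎

*Proof of Lemma A.3.* Fix $\delta\in(0,1)$, to be chosen at the end.

**Step 1. Both precisions are at most $\delta^2$.** By (3.1), $\Lambda^*\preceq2\delta^2I$. Inversion reverses the order, so with (A.2) we have

$$
\Gamma_\lambda^2\preceq\Gamma_\lambda\preceq\bar\Gamma:=\Pi-B[L+2\delta^2I]^{-1}B'. \tag{A.5}
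$$

Hence $\|f_\lambda\|^2\le Z'\bar\Gamma Z$ simultaneously for all $\lambda$ in this region.

By the singular value decomposition of $B$, the non-zero eigenvalues of $\bar\Gamma$ are $2\delta^2/(\rho_\ell(L)+2\delta^2)$ for $\ell\ge2$, and $B'\bar\Gamma B\preceq2\delta^2I$. Let $N_\delta$ be the number of eigenvalues of $L$ in $(0,\delta]$. Then

$$
\mathbb E[Z'\bar\Gamma Z]\le2\delta^2\|\theta-v\|^2+\sigma^2(N_\delta+2\delta n).
$$

The product of the non-zero eigenvalues of $L$ is a positive integer, since up to sign it is a coefficient of the characteristic polynomial of an integer matrix. As $\|L\|\le M$, this gives $1\le\delta^{N_\delta}M^n$, and so $N_\delta\le Mn/\log(1/\delta)$.

Let $\pi$ send this whole region to one of its points. Then $\|f_\lambda-f_{\pi(\lambda)}\|^2\le4Z'\bar\Gamma Z$ on the region.

**Step 2. At least one precision exceeds $\delta^2$.** Since $D\succeq I$, every $x$ satisfies $\|x_b\|\le\|B_2x_b\|\le\|Bx\|+M\|x_a\|$. The same holds with the two blocks exchanged, so

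$$
\|x\|\le M\big(\|Bx\|+\min\{\|x_a\|,\|x_b\|\}\big). \tag{A.6}
$$

Let $q_a:=\lambda_a^{1/2}/(1+\lambda_a^{1/2})$ and define $q_b$ likewise. In this region $\max\{q_a,q_b\}\ge\delta/2$. Put $Q:=\operatorname{diag}(q_aI_r,q_bI_c)$ and $P:=I-Q$. Because $P\Lambda^{1/2}=Q$,

$$
H:=P[L+\Lambda^*]P=PLP+Q(I-\phi\mathcal A)Q,\qquad \Gamma_\lambda=\Pi-BPH^{-1}PB'. \tag{A.7}
$$

Suppose $x'Hx=1$. Then $\|BPx\|\le1$ and $\|Qx\|^2\le1/(1-\bar\phi)$. It follows that

$$
\|Bx\|\le\|BPx\|+\|BQx\|\le M,\qquad \min\{\|x_a\|,\|x_b\|\}\le\frac{2\|Qx\|}{\delta}\le \frac M\delta .
$$

By (A.6), $\|x\|\le M/\delta$. This proves $\|H^{-1}\|\le M/\delta^2$.

By (A.7), the matrices $P$ and $H$ are bounded and Lipschitz in $(q_a,q_b,\phi)\in[0,1]^2\times[-1,1]$, in spectral norm and with constant $M$. For any two points of the region, $H^{-1}-\tilde H^{-1}=H^{-1}(\tilde H-H)\tilde H^{-1}$. Hence $\Gamma_\lambda$ is Lipschitz in $(q_a,q_b,\phi)$ on the region, with constant $M/\delta^4$.

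Partition $[0,1]^2\times[-1,1]$ into $2\lceil\delta^{-5}\rceil^3$ cubes of side at most $\delta^5$. Within each cube, let $\pi$ send all points of the region to one of them. Then $\|f_\lambda-f_{\pi(\lambda)}\|\le M\delta\|Z\|$ on the region.

**Step 3. Choice of $\delta$.** The map $\pi$ takes at most $1+2\lceil\delta^{-5}\rceil^3$ values, and Steps 1 and 2 give

$$
\mathbb E\sup_{\lambda\in\mathcal J_\mu}\|f_\lambda-f_{\pi(\lambda)}\|^2\le Mn\left(\delta+\frac1{\log(1/\delta)}\right).
$$

Choose $\delta$, depending only on $\eta$ and $M$, so that the right-hand side is at most $\eta n$. ∎

This completes the proof of Theorem 4.2.

### A.4 Proof of the Connectivity Threshold

*Proof of Theorem 4.3.* (i) Split the spectral decomposition of $K_W$ as $K_0+K_1$, where $K_0$ carries $\kappa_2,\dots,\kappa_k$. By Lemma A.1,

$$
s:=\sigma^2\operatorname{tr}K_0\to0,\qquad \|K_1\|\le M/n,\qquad \operatorname{tr}K_W=O(1).
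$$

Thus $K_1$ satisfies both conditions in (A.1), and (A.4) gives $\mathbb E\sup_{\mathcal J}|\Delta_{K_1}|\to0$.

For $K_0$, (A.3) gives $f_\lambda'K_0f_\lambda\le f_\lambda'K_Wf_\lambda=\|d_\lambda\|_W^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\sup_{\mathcal J}|\Delta_{K_0}|\le2s+4s^{1/2}\Big(\mathbb E\sup_{\mathcal J}\|d_\lambda\|_W^2\Big)^{1/2}.
$$

Recall that $d_\lambda=S(e+\theta-v)$ and note that $\|W\|\le M/n$. The right-hand side therefore vanishes once we show $\mathbb E\|e\|^2=O(n)$ and $\sup_{\mathcal J}\|S\|\le M$.

For the first bound, $Be=\Pi U$ and $\mathbb E\|e_b\|^2\le n\,\mathbb E\|e\|_W^2=n\sigma^2\operatorname{tr}K_W$. Now apply (A.6).

For the second, let $h:=\max\{\lambda_a,\lambda_b\}$. By (3.1) and (A.6), $\|[L+\Lambda^*]^{-1}\|\le M/\min\{1,h\}$. Also $\|\mathcal R\|\le1+(n/c)^{1/2}\le M$. If $h\le1$, the bound on $S$ follows from $\|\Lambda^*\|\le2h$. If $h>1$, it follows from $S=\mathcal R(I-[L+\Lambda^*]^{-1}L)$.

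Since $\Delta_{K_W}=\Delta_{K_0}+\Delta_{K_1}$, (4.1) holds, and (4.2) follows as in the proof of Theorem 4.2.

(ii) For fixed $n$, (A.5) shows that $f_\lambda\to0$ as $\lambda_a,\lambda_b\to0$. Hence

$$
\sup_{\mathcal J}|\Delta_{K_W}|\ge\big|U'K_WU-\sigma^2\operatorname{tr}K_W\big|=\sigma^2\Big|\sum_{\ell\ge2}\kappa_\ell(\zeta_\ell^2-1)\Big|,
$$

where the $\zeta_\ell$ are independent standard normal variables. By Jensen's inequality conditional on $\zeta_2$, the expectation of the right-hand side is at least $\sigma^2\kappa_2\,\mathbb E|\zeta_2^2-1|$. So (4.1) forces $\kappa_2\to0$, and Lemma A.1 gives $n\rho_2(L_W)\ge1/\kappa_2\to\infty$. ∎
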